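# Limits of Reachability Analysis for Pushdown Systems with an Upper Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pushdown system with an upper stack (UPDS) keeps popped symbols in memory until a later push overwrites them. Pommellet, Diaz and Touili showed that the set $post^*$ of successors of a regular set of configurations is context-sensitive, and gave regular approximations of $post^*$ and of the set $pre^*$ of predecessors. We study how far these results can be improved. For every fixed UPDS and regular starting set, we show that $post^*$ is in NL, and we give an example where it is NL-complete. In contrast, we build a UPDS for which neither $post^*$ of one configuration nor $pre^*$ of one regular set is generated by a recursion scheme of any order. We then prove that it is undecidable whether a bounded number of phases suffices to reach a regular target from all configurations of a given regular set, even when all of them are known to reach it. Finally, we show that a regular over-approximation of $post^*$ can need an Ackermannian number of states if it must keep the intersection with a fixed regular set finite.

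**Keywords:** pushdown systems, upper stack, lower bounds, higher-order languages, bounded-phase analysis

## 1 Introduction

A procedure that returns does not clear its frame. The data stays beyond the stack pointer, where low-level code can find it until another call overwrites it. Pommellet, Diaz and Touili [13] model this memory by adding a write-only *upper stack* to a pushdown system (PDS).

The reachability sets of a PDS are regular [2, 6], but those of a UPDS need not be. Three positive results are proved in [13]: $post^*$ is context-sensitive, $pre^*$ becomes regular if the number of push and pop phases is bounded, and $post^*$ has a computable regular over-approximation.

Since no rule ever reads the upper stack, one may hope for much more. The reachability sets might be context-free, or at least accepted by higher-order pushdown automata. One might also hope to compute how many phases an analysis needs.

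We prove the following results:

- For a fixed UPDS and a fixed regular starting set, $post^*$ is in nondeterministic logarithmic space (NL), instead of the linear space given by context-sensitivity. It is NL-complete for some system with one control state (Theorems 2 and 3).
- There is a UPDS with one control state for which $post^*$ of a single configuration and $pre^*$ of a regular set lie outside the whole hierarchy of higher-order languages. In particular, they are neither context-free nor indexed (Theorem 4).
- Given a UPDS and regular sets with $\mathcal C\subseteq pre^*(\mathcal X)$, it is undecidable whether some bound on the number of phases is enough for all of $\mathcal C$. When such a bound exists, no computable function of the input bounds the least one. For arbitrary regular $\mathcal C$ and $\mathcal X$, regularity of $pre^*(\mathcal X)\cap\mathcal C$ is undecidable too (Theorems 5 and 6).
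- A regular over-approximation of $post^*$ that keeps its intersection with a fixed regular set finite can need an Ackermannian number of states (Theorem 7).

Our proofs view a run as a tree of calls. The upper stack displays the most recent call on each level of this tree and hides the others. Hidden calls can be rearranged, which gives the NL bound. On the other hand, one call erases the data left by another only if it goes deep enough. This comparison of unbounded numbers gives the lower bounds.

**Paper outline.** Section 2 recalls the model and introduces call trees. Section 3 studies the reachability sets. Sections 4 and 5 give the lower bounds for the two approximations. We discuss related work in Section 6 and conclude in Section 7.

## 2 Pushdown systems with an upper stack

**Definition 1 ([13]).** A *UPDS* $\mathcal P=(P,\Gamma,\Delta)$ has a finite set $P$ of control states, a finite stack alphabet $\Gamma$, and a finite set $\Delta$ of rules $(p,\gamma)\to(q,z)$ with $z\in\Gamma^*$ and $|z|\le2$.

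A *configuration* $\langle p,u,w\rangle$ has an upper stack $u$ and a lower stack $w$. We identify it with the word $upw$, so that sets of configurations are languages. From $\langle p,u,\gamma w\rangle$:

- a **switch rule** $(p,\gamma)\to(q,\gamma')$ leads to $\langle q,u,\gamma'w\rangle$;
- a **pop rule** $(p,\gamma)\to(q,\varepsilon)$ leads to $\langle q,u\gamma,w\rangle$;
- a **push rule** $(p,\gamma)\to(q,\gamma'\gamma'')$ leads to $\langle q,u^-,\gamma'\gamma''w\rangle$, where $u^-$ is $u$ without its last letter and $\varepsilon^-=\varepsilon$.

We write $post^*(\mathcal C)$ for the configurations reachable from $\mathcal C$, and $pre^*(\mathcal X)$ for those that can reach $\mathcal X$. A *phase* is a run that uses no push rule or uses no pop rule. The set $pre^*(\mathcal X,k)$ contains the configurations that can reach $\mathcal X$ in at most $k$ phases.

**Calls.** A *call* of *type* $(p,\gamma,q)$ is a run from $\langle p,\varepsilon,\gamma\rangle$ to some $\langle q,u,\varepsilon\rangle$. Its *residue* is the mirror image $u^R$, that is, the upper stack read away from the stack pointer.

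Let $v\triangleright v'$ be the word $v$ followed by the letters of $v'$ beyond position $|v|$. For instance, $ab\triangleright cdef=abef$. Rules do not read the upper stack, so a call with residue $v$ can be replayed from any $\langle p,u,\gamma w\rangle$. It overwrites $|v|$ cells and ends in $\langle q,u'',w\rangle$, where

$$(u'')^R=v\triangleright(\gamma\,u^R).\tag{1}$$

Within a call, each push made on a one-letter lower stack starts a sub-call, which lasts until the lower stack has one letter again. The *tree* of the call is defined recursively. Its root carries the type of the call and a *label*, the letter popped last. Its subtrees $t_1,\dots,t_r$ are the trees of the sub-calls, **most recent first**. By (1), a tree $t$ with root label $\gamma$ has residue

$$res(t)=\gamma\cdot\big(res(t_1)\triangleright\dots\triangleright res(t_r)\big).$$

We give the root depth 1. Then $|res(t)|$ is the height of $t$, and the $i$-th letter of $res(t)$ labels the first node of depth $i$ in preorder.

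The sequences of child types allowed below a given type and label form a regular language: an automaton only has to follow the control state and the letter in the caller's cell. Call trees are exactly the trees that satisfy these local conditions. In particular, a subtree can be replaced by any tree of the same type. A *context* is a call tree in which some subtrees have been replaced by typed holes.

**Masks.** Let $res_c(t)$ be $res(t)$ without its first $c$ letters, or $\varepsilon$ if it is too short. Given $c$ and a node $x$, let $H(x)$ be the maximum of $c$ and the depths of the nodes before $x$ in preorder. Set

$$mask(x)=H(x)-depth(x)+1\ \ge 0.$$

The root has mask $c$. A node is *visible* if its mask is 0. The labels of the visible nodes spell $res_c(t)$ in preorder, and $H(x)-c$ is the number of visible nodes before $x$. Two facts follow from the definitions.

- **(M1)** If $x$ has mask $\mu$, its subtree can be replaced by any tree with the same type and the same $res_\mu$. This changes neither $res_c(t)$ nor the masks outside the subtree.
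- **(M2)** The subtree at an earlier sibling of $x$ has height at most $mask(x)$.

**Procedures.** We describe systems with one control state $p$ by productions $A\to\gamma(B_1,\dots,B_r)$, where labels $\gamma$ are distinct from procedure names. With fresh letters $Z_0,\dots,Z_r$, this production stands for the rules

$$(p,A)\to(p,Z_r),\quad (p,Z_i)\to(p,B_iZ_{i-1})\ \ (1\le i\le r),\quad (p,Z_0)\to(p,\gamma),\quad (p,\gamma)\to(p,\varepsilon).$$

We write $A$ for the type $(p,A,p)$. The call trees of this type are the derivation trees of $A$.

## 3 Reachability properties

### 3.1 Call trees of bounded dimension suffice

A tree has *dimension at most* $s\ge1$ if it has a path starting at the root such that all subtrees hanging from this path have dimension at most $s-1$. No tree has dimension 0. This is a form of the Strahler number. A tree of height $h$ has dimension at most $h$. Plugging trees of dimension at most $s$ into a context of height $h$ gives dimension at most $h+s$.

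Fix a UPDS. We show that trees of bounded dimension already produce all its residues. The idea is to cut a tree into simple pieces, then reassemble them so that each piece keeps its depth.

For every type that has a call, fix one tree of this type, its *filler*. Let $K\ge1$ bound the heights of the fillers. A *comb* is a tree with a path from the root whose hanging subtrees have height at most $K$. It has dimension at most $K+1$.

Draw an edge from type $A$ to type $B$ if the root of some tree of type $A$ has a child of type $B$. A walk of length $\ell$ from $A$ to $B$ gives a *stalk*: a context of type $A$, made of a path and fillers, with one hole of type $B$ at depth $\ell+1$. Its nodes have depth at most $\ell+K$. Plugging a comb into a stalk gives a comb.

**Lemma 1.** *Let $t$ have type $A$ and let $c\ge K$. We can write $res_c(t)=v_1\cdots v_m$, with all $v_j$ nonempty, so that for each $j$ there are a comb $t_j$ with $res_K(t_j)=v_j$ and a walk of length $c+|v_1\cdots v_{j-1}|-K$ from $A$ to the type of $t_j$.*

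*Proof.* Cut the preorder of $t$ just before every node of mask at least $K$. The root is such a node. The words $v_j$ are the visible labels of the pieces that contain a visible node. Consider the piece of $v_j$, and let $y$ be its first node.

The first node after the subtree of $y$, if there is one, is no deeper than $y$, so its mask is at least $K$. Hence the piece lies within the subtree of $y$. As $y$ is not visible, the piece contains the first child of $y$. This child has mask $mask(y)-1<K$, so $mask(y)=K$. The path from the root to $y$ therefore has $H(y)-K$ edges, and gives the required walk.

In the subtree of $y$, replace by fillers all maximal subtrees disjoint from the piece. Call the result $t_j$. If something was replaced, let $z$ be the first node after the piece. Each replaced subtree is rooted at $z$, or at a later sibling of $z$ or of an ancestor of $z$. The nodes of the fillers thus have depth at most $depth(z)+K-1\le H(z)$, and are not visible. Hence $res_K(t_j)=v_j$.

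Finally, consider the path from $y$ to the last node of the piece. A subtree hanging from it is either a filler, or is rooted at an earlier sibling of a node of mask less than $K$. By (M2), $t_j$ is a comb. ∎

A type $A$ is *branching* if some tree of type $A$ has two nodes of type $A$, neither an ancestor of the other.

**Lemma 2.** *There is a constant $K'\ge K$ with the following property. If $t$ has a branching type and $c\ge K'$, then $res_c(t)=res_c(t')$ for some tree $t'$ of the same type and of dimension at most $K'+K+2$.*

*Proof.* Let $A$ be branching. Some context of type $A$ has two holes of type $A$, at distances $a,b\ge1$ from the root. Plugging this context into both of its own holes gives two holes at the same distance $a+b$; we put fillers in the other two. Iterating the new context $r\ge1$ times gives $2^r$ holes at distance $e=r(a+b)$. Choose $r$ with $2^r>e$ and fill the spare holes. We obtain a context $E$ of type $A$ with $e+1$ holes of type $A$, all at distance $e$. Let $h$ be its height when all holes contain fillers.

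There is a closed walk of length $e$ at $A$. Hence there is a constant $T$ such that, if a walk of length $\ell$ leads from $A$ to some type, then so does a walk of any length $\ell'\ge T$ with $\ell'\equiv\ell\pmod e$. We take $K'\ge\max(h,T+K+e)$ for all branching types.

Apply Lemma 1 to $t$, and put $H_j=c+|v_1\cdots v_{j-1}|\ge c+j-1$. If $m=0$, the filler of type $A$ will do. Otherwise, chain $\lceil m/e\rceil$ copies of $E$, each in the last hole of the previous one. For $j\le m$, the $j$-th remaining hole is at distance $e_j=e\lceil j/e\rceil\le j-1+e$ from the root. Since $e$ divides $e_j$ and

$$H_j-K-e_j\ \ge\ c-K-e\ \ge\ T,$$

there is a walk of length $H_j-K-e_j$ from $A$ to the type of $t_j$. Put its stalk in the $j$-th hole, and $t_j$ in the stalk. Put fillers in all other holes, and call the result $t'$. In this tree:

- the nodes of the $(i+1)$-th copy of $E$, fillers included, come after $t_1,\dots,t_{ie}$ and have depth at most $ie+h\le H_{ie+1}$;
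- the nodes of the $j$-th stalk come after $t_1,\dots,t_{j-1}$ and have depth at most $H_j$;
- the root of $t_j$ has depth $H_j-K+1$.

By induction along the preorder, no node outside the $t_j$ is visible, the root of $t_j$ has mask $K$, and $t_j$ contributes $v_j$. So $res_c(t')=res_c(t)$.

The subtrees hanging from the path that joins the roots of the copies of $E$ have dimension at most $h+K+1$. This gives the bound. ∎

**Theorem 1.** *For every UPDS there is an integer $s$ such that every call tree has the same type and residue as a call tree of dimension at most $s$.*

*Proof.* Let $s_0=K'+K+2$. We prove the following by induction on $n$, the case $n=0$ being vacuous. If at most $n$ types occur in $t$ and $c\ge0$, then some tree with the same type and the same $res_c$ has dimension at most $s_0+2n$, and at most $s_0+2n-1$ if $c\ge K'$.

Suppose first that $c\ge K'$. If the type $A$ of $t$ is branching, we use Lemma 2. Otherwise, all nodes of type $A$ lie on one path from the root. The subtrees hanging from it contain at most $n-1$ types. By induction and (M1), we can replace them by trees of dimension at most $s_0+2n-2$.

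Suppose now that $c<K'$. Starting at the root, move to the last child of mask less than $K'$ for as long as there is one. Consider a subtree hanging from this path. If its root has mask at least $K'$, the first case and (M1) let us replace it by a tree of dimension at most $s_0+2n-1$. Otherwise its root is an earlier sibling of a node of the path, and its height is less than $K'$ by (M2).

The theorem follows by taking $c=0$ and $n=|P|^2|\Gamma|$. ∎

### 3.2 $post^*$ is in NL

**Lemma 3.** *For a fixed UPDS and a fixed type $A$, the set of residues of type $A$ is in NL.*

*Proof.* Let $a_1\cdots a_n$ be the input. A *task* $(B,i,j,j')$, with $0\le i-1\le j\le j'\le n$, asks for a tree $t$ of type $B$ such that $res_{j-i+1}(t)=a_{j+1}\cdots a_{j'}$. Here $i$ is the depth at which $t$ sits, and $j$ letters have been matched before it.

We define nondeterministic procedures $Check_s$. The procedure $Check_0$ rejects. For $s\ge1$, $Check_s$ handles a task as follows.

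1. It guesses the root label $\gamma$. If $j=i-1$, the root is visible, so it verifies that $j'\ge i$ and $a_i=\gamma$, and sets $j:=i$.
2. It guesses, one at a time, child types $B_1,\dots,B_r$ and indices $j=j_0\le\dots\le j_r=j'$. A finite automaton verifies that these children are allowed below $(B,\gamma)$.
3. Each task $(B_l,i+1,j_{l-1},j_l)$ is passed to $Check_{s-1}$ as soon as it is guessed, except for at most one, which is stored.
4. If no task was stored, it succeeds. Otherwise it starts again on the stored task, reusing its memory.

By induction on $s$, $Check_s$ can succeed exactly when the task has a solution of dimension at most $s$: the stored tasks trace the path in the definition of dimension. At most $s$ procedures are active at once, and each uses $O(\log n)$ bits. We run $Check_s$ on $(A,1,0,n)$ with the constant $s$ of Theorem 1. ∎

**Theorem 2.** *For every fixed UPDS $\mathcal P$ and regular set $\mathcal C$, the language $post^*(\mathcal C)$ is in NL.*

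*Proof.* We build a UPDS that starts in $\langle p_0,\varepsilon,\bot\rangle$, with $p_0$ and $\bot$ new, and works in three stages.

First, as in [13], it guesses some $\langle p,u,w\rangle\in\mathcal C$ from right to left, running an automaton in its control state. It pushes $w$ and a marked copy of $u$, then unmarks and pops the marked letters. This leads to $\langle p,u,w\bot\rangle$.

Second, it follows $\mathcal P$ up to some $\langle q,u',w'\bot\rangle$.

Third, in new states that remember $q$, it switches each letter of $w'$ to a barred copy and pops it. It then switches $\bot$ to a letter $q$, pops it, and enters a new state $p_f$.

The residues of type $(p_0,\bot,p_f)$ are exactly the words $(u'\,\overline{w'}\,q)^R$ with $\langle q,u',w'\rangle\in post^*(\mathcal C)$. We conclude by Lemma 3. ∎

### 3.3 $post^*$ can be NL-complete

Sudborough [14] proved that some linear context-free language $L\subseteq\Sigma^+$ is NL-complete under logarithmic-space reductions. Take a grammar for $L$ with axiom $X_0$ and rules of the forms $X\to aY$, $X\to Ya$ and $X\to a$.

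A UPDS can write the letters of a derivation on its upper stack, but it cannot tell whether they are overwritten later. We therefore arrange that at most $n$ letters are written, so that seeing $n$ of them proves that none was lost. With new labels $\sharp$ and $\square$, we use the productions

$$S\to\sharp(M,X_0),\qquad M\to\sharp\mid\sharp(M),\qquad E_a\to a\mid\square(E_a),\qquad Y'\to\square(Y),$$

for all letters $a$ and nonterminals $Y$, together with:

| Grammar rule | Production |
|---|---|
| $X\to aY$ | $X\to\square(E_a,Y')$ |
| $X\to Ya$ | $X\to\square(Y,E_a)$ |
| $X\to a$ | $X\to\square(E_a)$ |

**Lemma 4.** *A word $w\in\Sigma^n$, $n\ge1$, is in $L$ if and only if $\sharp^{n+1}w$ is a residue of $S$.*

*Proof.* The residues of $S$ are the words $\sharp^{c+1}res_c(t)$ with $c\ge1$ and $t$ of type $X_0$. Such a tree has no label $\sharp$. So we must show that $w\in L$ if and only if $w=res_n(t)$ for some $t$.

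A tree $t$ follows a derivation of some $w'\in L$. Its leaves spell $w'$ in preorder, and its other nodes are labelled $\square$. Its nodes outside the subtrees of type $E_a$ form a path, the *spine*. If the derivation uses $\alpha$ rules $X\to aY$ and $\beta$ rules $X\to Ya$, then $|w'|=\alpha+\beta+1$. The last spine node has depth $2\alpha+\beta+1$ and is preceded by $\alpha$ leaves.

If $res_n(t)=w$, only leaves are visible. The last spine node is not, so $2\alpha+\beta+1\le n+\alpha$, that is, $|w'|\le n$. Since $w$ is a subsequence of $w'$ of length $n$, we get $w=w'\in L$.

Conversely, take a derivation of $w$. A spine node preceded by $\alpha'$ leaves has depth at most $2\alpha'+\beta+1\le n+\alpha'$. We can thus choose the subtrees of type $E_a$ so that the $j$-th leaf has depth $n+j$. Every inner node preceded by $j$ leaves then has depth at most $n+j$. So the visible nodes are exactly the leaves, and $res_n(t)=w$. ∎

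Hence $w\mapsto\langle p,w^R\sharp^{|w|+1},\varepsilon\rangle$ reduces $L$ to the successor set of $\langle p,\varepsilon,S\rangle$. Together with Theorem 2, this gives:

**Theorem 3.** *There are a UPDS with one control state and a configuration whose set of successors is NL-complete.*

### 3.4 $post^*$ and $pre^*$ are not higher-order languages

Let $\mathcal P_k$ be the system with labels $0$ and $1$ and productions

$$A_0\to 0\mid 1(A_0),\qquad A_i\to 0\mid 1(A_i,A_{i-1})\quad(1\le i\le k).$$

Think of $1$ as a secret. For a word $v$, let $d(v)$ be the position of its last $1$, or $0$ if it has none. By definition of $\triangleright$,

$$d(v\triangleright v')\le n\iff d(v)\le n\ \text{ and }\ d(v')\le\max(n,|v|).\tag{2}$$

We ask how deep a call can go if it leaves no secret beyond the first $n$ cells. Define

$$f_0(n)=n+1,\qquad f_k(0)=1,\qquad f_k(n+1)=1+f_{k-1}(f_k(n))\quad(k\ge1).$$

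By induction, each $f_k$ is increasing and $f_k(n)>n$. We have $f_1(n)=2n+1$ and $f_2(n)=3\cdot2^n-2$. Hence $f_3(n+1)\ge2^{f_3(n)}$, and $f_3$ grows like a tower of exponentials.

**Lemma 5.** *The greatest length of a residue $v$ of $A_k$ with $d(v)\le n$ is $f_k(n)$.*

*Proof.* We use induction on $k$, then on $n$. The residues of $A_0$ are the words $1^i0$, which settles $k=0$.

For $k\ge1$, the residues of $A_k$ are $0$ and the words $1\cdot(v\triangleright v')$, where $v$ is a residue of $A_k$ and $v'$ a residue of $A_{k-1}$. Only the residue $0$ has no secret, which settles $n=0$.

By (2), $d(1\cdot(v\triangleright v'))\le n+1$ holds if and only if $d(v)\le n$ and $d(v')\le\max(n,|v|)$. By induction, the first condition gives $|v|\le f_k(n)$. The second then gives $d(v')\le f_k(n)$, hence $|v'|\le f_{k-1}(f_k(n))$. Both bounds are attained together, by choosing a longest $v$ and then a longest $v'$. The greatest length is therefore $1+f_{k-1}(f_k(n))$. ∎

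Let $\mathcal R_n=\{\langle p,u,\varepsilon\rangle\mid u\in\{0,1\}^*,\ d(u^R)\le n\}$. This set is accepted by a nondeterministic finite automaton (NFA) with $O(n)$ states. Let $g(b)=f_2(b)-1$, so that $g(b)\ge2^b$ for $b\ge1$, and let $g^n$ be its $n$-th iterate.

**Lemma 6.** *For $u\in\{0,1\}^*$, we have $\langle p,u,A_2^n\rangle\in pre^*(\mathcal R_1)$ if and only if $d(u^R)\le g^n(1)$.*

*Proof.* By (1), a call of $A_2$ with residue $v$ turns $u^R$ into $v\triangleright0u^R$; the letter in front of $u^R$ is irrelevant, as $v$ is nonempty. By (2) and Lemma 5, some call achieves $d(v\triangleright0u^R)\le b$ if and only if $d(0u^R)\le f_2(b)$, that is, $d(u^R)\le g(b)$. The lemma follows by induction on $n$. ∎

A word language is *higher-order* if it is generated by a nondeterministic recursion scheme of some order, safe or not. Equivalently, it is accepted by a collapsible pushdown automaton [7]. Orders 1 and 2 give the context-free and the indexed languages.

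To bound the growth of such languages, we use the type system of Parys [11]. It applies to a scheme written as a closed $\lambda Y$-term $N$ of ground sort whose subterms have order at most $m$. Each judgment carries a *counter* in $\mathbb N$, and we call the rest of the judgment its *shape*. One distinguished shape $\rho$ concerns $N$ itself. For terms that generate words, we need the following facts.

- **(P1)** [11, Theorem 2] The language of $N$ is infinite if and only if $\rho$ is derivable with arbitrarily large counters.
- **(P2)** [11, Section 4, proof of completeness] If the language contains a word of length $\ell$, then $\rho$ is derivable with a counter $c$ such that $\ell$ is at most $m$-fold exponential in $c$.
- **(P3)** [11, the rules of Section 3] Whether a rule applies depends only on shapes. The counter of the conclusion is the sum of the counters of the premises, of a term in $[0,m]$ for each premise, and of a term in $[0,1]$. These extra terms depend only on shapes. If two premises have the same shape, either can be dropped or repeated without changing the shape of the conclusion or the other terms.

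A function is *elementary* if it is bounded by a tower of exponentials of fixed height. The types of [11] are built with at most $m$ nested powersets. So for fixed $m$, the number of shapes is elementary in the size of $N$, sorts included.

**Lemma 7.** *For every higher-order language $L$ there is an elementary function $F$ with the following property. If $R$ is accepted by an NFA with $n$ states and $L\cap R$ is finite, then the words of $L\cap R$ have length at most $F(n)$.*

*Proof.* The usual product construction gives a term for $L\cap R$ of size polynomial in $n$, with $m$ independent of $n$. Its number $J$ of shapes is elementary in $n$.

Take a smallest derivation of $\rho$ with a given counter $c$. Suppose that a shape occurs twice on a branch. The part between the two occurrences can be removed or iterated. If it adds to the counter, iterating it contradicts (P1). If it does not, removing it contradicts minimality. By (P3), the same argument excludes two premises of one rule with the same shape.

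The derivation thus has depth and branching at most $J$, so $c\le(m+1)(J+1)^{J+1}$. We conclude by (P2). ∎

**Theorem 4.** *In the UPDS $\mathcal P_3$, which has one control state, neither $post^*(\{\langle p,\varepsilon,A_3\rangle\})$ nor $pre^*(\mathcal R_1)$ is a higher-order language.*

*Proof.* By Lemma 5, the intersection of the first set with $\mathcal R_n$ is finite and contains a word longer than $f_3(n)$. By Lemma 6, the intersection of the second set with $1^*pA_2^n$ is finite and contains a word longer than $g^n(1)$. Both regular sets have NFAs with $O(n)$ states, and neither length is elementary in $n$. We conclude by Lemma 7. ∎

## 4 Under-approximating $pre^*$

For regular $\mathcal X$, the sets $pre^*(\mathcal X,k)$ are regular and computable [13], and their union is $pre^*(\mathcal X)$. An analysis that increases $k$ would like to know when it has found all predecessors in a starting set $\mathcal C$. We show that no computable bound on $k$ can guarantee this, even when some $k$ is enough.

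### 4.1 Reset machines

A *reset machine* has finitely many control states and $r$ counters over $\mathbb N$, initially zero. Each instruction changes the state and increments, decrements or resets one counter. A zero counter cannot be decremented. The machine is *bounded* if it has finitely many reachable configurations. Boundedness is undecidable [4].

We write a vector $y\in\mathbb N^r$ as the word $a_1^{y(1)}\cdots a_r^{y(r)}$, so that $|y|$ is the sum of its entries. Let $\delta(y)\in\mathbb Z^r$ be the result of applying the instruction $\delta$ to $y$, where decrementing zero gives $-1$.

A word $y_0\delta_1y_1\cdots\delta_ny_n$ is *well-formed* if $y_0=0$, the instructions form a path from the initial state, and $y_j(i)=0$ whenever $\delta_j$ resets counter $i$. These words form a regular set. An *error* is a pair $(j,i)$ with $y_j(i)>\delta_j(y_{j-1})(i)$. A well-formed word with no error is *valid*.

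Every run of the machine gives a valid word. Conversely, by induction, the instructions of a valid word form a run whose vectors are at least the $y_j$. Hence $|y|\le B$ holds for all reachable vectors if and only if it holds for all vectors of valid words.

### 4.2 Application to UPDSs

Let

$$\mathcal C=\{\langle p_0,\varepsilon,w\bot\rangle\mid w\text{ is well-formed}\},\qquad \mathcal X=\{\langle p_f,u,w\rangle\mid u\text{ contains no }1\}.$$

We use the position $d=d(u^R)$ of the farthest secret as a register, with three operations.

- To *plant* is to push a $1$ and pop it. This turns $d=0$ into $d=1$.
- To *read* is to pop the next letter of $w$. This adds 1 to $d$, unless $d=0$.
- To *sweep* is to push $A_0$ and run the call. We add the rules of $A_0$ to every control state. A sweep turns $u^R$ into $1^e0\triangleright u^R$ for an arbitrary $e\ge0$, so the least possible new value of $d$ is $\max(d-1,0)$.

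Planting and sweeping each take a push phase followed by a pop phase. For each operation, the least new value of $d$ is monotone in the old value.

The UPDS $\mathcal Q$ tries to exhibit an error. It guesses a counter $i$, reads up to the start of some $y_{j-1}$, and plants. It then goes on reading, and sweeps after each letter as many times as shown below. Here $\eta\in\{-1,0,1\}$ is the effect of $\delta_j$ on counter $i$. If $\delta_j$ resets this counter, $\mathcal Q$ blocks.

| Letter read | Sweeps |
|---|---|
| $a_i$ in $y_{j-1}$ | $0$ |
| $\delta_j$ | $1-\eta$ |
| $a_i$ in $y_j$ | $2$ |
| $a_l$ with $l\ne i$ | $1$ |

After handling $\delta_j$ and any prefix of $y_j$, it may enter $p_f$ and stop. It never reads beyond $y_j$.

**Lemma 8.** *In $\mathcal Q$, a configuration of $\mathcal C$ reaches $\mathcal X$ if and only if its word is not valid. If all reachable vectors of the machine satisfy $|y|\le B$, then $8B+15$ phases suffice whenever $\mathcal X$ is reachable from such a configuration.*

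*Proof.* Suppose that $\mathcal Q$ stops after $z$ letters $a_i$ of $y_j$. The least possible value of $d$ is $1+y_{j-1}(i)$ after $y_{j-1}$, and $1+y_{j-1}(i)+\eta$ after $\delta_j$. At the end it is

$$\max\big(0,\ 1+y_{j-1}(i)+\eta-z\big).$$

This is zero for some $z\le y_j(i)$ if and only if $(j,i)$ is an error. A well-formed word has no error on a counter that is being reset, so the first claim follows.

For the second claim, choose an error with the least $j$, and then the least $i$. The prefix ending with $y_{j-1}$ is valid, so $|y_{j-1}|\le B$. Moreover, $y_j(l)\le\delta_j(y_{j-1})(l)$ for all $l<i$. Stopping as soon as $z=\delta_j(y_{j-1})(i)+1$, the system reads at most $B+2$ letters of $y_j$.

It thus handles at most $2B+3$ letters after planting, each at a cost of at most four phases. The initial reading and the planting take three more. ∎

We obtain $\mathcal Q'$ by giving $\mathcal Q$ a second option, which always succeeds. It reads up to the start of the last vector $y_n$, then reads $y_n$ with one sweep after each letter, and enters $p_f$ on seeing $\bot$. Nothing is planted, so it reaches $\mathcal X$ by choosing $e=0$ in each sweep. This option needs at least $|y_n|$ phases, and $2|y_n|+1$ are enough.

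**Theorem 5.** *Given a UPDS and regular sets $\mathcal C$ and $\mathcal X$ such that $\mathcal C\subseteq pre^*(\mathcal X)$, it is undecidable whether $\mathcal C\subseteq pre^*(\mathcal X,k)$ for some $k$. On the instances where such a $k$ exists, the least one is not bounded by any computable function of the size of the instance.*

*Proof.* In $\mathcal Q'$ we always have $\mathcal C\subseteq pre^*(\mathcal X)$. If the machine is bounded by $B$, then $k=8B+15$ works: we use Lemma 8 for invalid words and the second option for valid ones.

Conversely, suppose that some $k$ works. By Lemma 8, a valid word can only succeed through the second option, so its last vector satisfies $|y_n|\le k$. Hence the machine is bounded by $k$. This proves undecidability.

A computable bound on the least $k$ would let us decide boundedness, by exploring the configurations of the machine until they are exhausted or one exceeds the bound. ∎

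The system $\mathcal Q$ shows that the difficulty is not specific to the bounded-phase method.

**Theorem 6.** *Given a UPDS and regular sets $\mathcal C$ and $\mathcal X$, it is undecidable whether $pre^*(\mathcal X)\cap\mathcal C$ is regular. When it is regular, the size of its smallest NFA is not bounded by any computable function of the size of the instance.*

*Proof.* By Lemma 8, in $\mathcal Q$ this set is regular if and only if the set of valid words is. If the machine is bounded, a finite automaton can check validity by storing the vectors.

Conversely, suppose that an automaton with $N$ states accepts the valid words. If one of them had a factor $a_i^N$, pumping would give valid words with the same $n$ instructions and arbitrarily large vectors. This is impossible, since these vectors satisfy $|y_j|\le n$. So all reachable counter values are below $N$, and the machine is bounded.

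A computable bound on an NFA for $pre^*(\mathcal X)\cap\mathcal C$ would give one on $N$, and again decide boundedness. ∎

## 5 Over-approximating $post^*$

In [13], a regular set $\mathcal O\supseteq post^*(\mathcal C)$ proves safety by being disjoint from a set $\mathcal X$. In the same way, finiteness of $\mathcal O\cap\mathcal X$ proves that the runs from $\mathcal C$ to $\mathcal X$ use bounded memory, since the total size of the two stacks never decreases. We show that such a proof can be very large.

Recall the Ackermann function: $Ack(0,n)=n+1$, $Ack(k,0)=Ack(k-1,1)$, and $Ack(k,n+1)=Ack(k-1,Ack(k,n))$. No primitive recursive function bounds $Ack(k,0)$.

**Lemma 9.** *For all $k$ and $n$, we have $f_k(n+2)\ge Ack(k,n)+2$.*

*Proof.* This is clear for $k=0$. For $k\ge1$ we have $f_k(1)=k+2\ge3$, so $f_k(2)\ge f_{k-1}(3)\ge Ack(k-1,1)+2$. Then, by induction on $n$,

$$f_k(n+3)\ge f_{k-1}(Ack(k,n)+2)\ge Ack(k,n+1)+2.\qquad∎$$

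**Theorem 7.** *In the UPDS $\mathcal P_k$, which has one control state and $O(k)$ rules, the set $post^*(\{\langle p,\varepsilon,A_k\rangle\})$ has a finite intersection with $\mathcal R_2$. Every NFA that accepts a superset of it whose intersection with $\mathcal R_2$ is still finite has $\Omega(Ack(k,0))$ states.*

*Proof.* By Lemmas 5 and 9, the intersection is finite and contains a word longer than $f_k(2)>Ack(k,0)$. The product of the given NFA with a fixed NFA for $\mathcal R_2$ accepts a finite language containing this word. It therefore has more than $Ack(k,0)$ states. ∎

## 6 Related work

Pommellet et al. introduced UPDSs in [13]. To our knowledge, their non-regularity and context-sensitivity theorems were the best published bounds on the two reachability sets.

Esparza et al. showed in [5] that derivation trees of bounded *dimension* produce the whole Parikh image of a context-free language. Contexts with two holes of the same type also appear in Courcelle's computation of downward closures [3]. Theorem 1 draws on both ideas. It must in addition preserve the order of the visible nodes and the exact depth of each.

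The recursion of $\mathcal P_k$ is modelled on the *weak computation* of Ackermann functions by a pushdown system with a counter, as in Leroux et al. [9]. A UPDS has no counter. Its role is played here by the distance from the stack pointer to a cell that must be overwritten. Lemma 7 is a pumping consequence of the work of Parys [11], and we claim no novelty for it. Mandel et al. [10] study the corresponding threshold for indexed grammars.

Almagor et al. proved in [1] that *bounded universality* is undecidable for one-counter nets. Pighizzini and Prigioniero [12] obtained non-recursive bounds on the memory used by one-counter automata. Section 4 follows the same pattern of guessing an error in an encoded computation, but without an input tape or a counter. For ordinary PDSs, the question of Theorem 5 is decidable. Counting phase changes as a cost, it is an instance of the *bounded reachability* problem solved by Lang and Löding [8].

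## 7 Conclusion

For a fixed UPDS and regular starting set, the complexity of $post^*$ drops from linear to logarithmic nondeterministic space, and NL-completeness can occur. Yet no order of recursion schemes captures either reachability set. The regular approximations have limits as well. The number of phases needed on a regular starting set has no computable bound, and an over-approximation that certifies bounded memory can need Ackermannian size.

Two questions are not settled here. We give no counterpart of Theorem 2 for $pre^*$. Also, Theorems 5 and 6 are relative to a starting set $\mathcal C$. They do not say whether one can decide that $pre^*(\mathcal X,k)=pre^*(\mathcal X)$ holds on all configurations for some $k$.

## References

1. S. Almagor, U. Boker, P. Hofman, P. Totzke. Parametrized universality problems for one-counter nets. CONCUR 2020. arXiv:2005.03435.
2. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
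3. B. Courcelle. On constructing obstruction sets of words. *Bulletin of the EATCS* 44, 1991.
4. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.
5. J. Esparza, P. Ganty, S. Kiefer, M. Luttenberger. Parikh's theorem: a simple and direct automaton construction. *Information Processing Letters* 111(12), 2011.
6. J. Esparza, D. Hansel, P. Rossmanith, S. Schwoon. Efficient algorithms for model checking pushdown systems. CAV 2000.
7. M. Hague, A. S. Murawski, C.-H. L. Ong, O. Serre. Collapsible pushdown automata and recursion schemes. LICS 2008.
8. M. Lang, C. Löding. Modeling and verification of infinite systems with resources. *Logical Methods in Computer Science* 9(4), 2013.
9. J. Leroux, G. Sutre, P. Totzke. On the coverability problem for pushdown vector addition systems in one dimension. ICALP 2015.
10. R. Mandel, C. Mascle, G. Zetzsche. The complexity of downward closures of indexed languages. arXiv:2601.19466, 2026.
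11. P. Parys. Intersection types and counting. ITRS 2016. arXiv:1702.02278.
12. G. Pighizzini, L. Prigioniero. Pushdown and one-counter automata: constant and non-constant memory usage. *Information and Computation* 306, 2025.
13. A. Pommellet, M. Diaz, T. Touili. Reachability analysis of pushdown systems with an upper stack. LATA 2017. Full version: arXiv:1811.02982.
14. I. H. Sudborough. A note on tape-bounded complexity classes and linear context-free languages. *Journal of the ACM* 22(4), 1975.
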